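# On the Complexity of Approximating Stochastic Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

We study Boolean constraint satisfaction played against Nature. The variables are set one at a time, random coins are revealed between the moves, and the coins determine which constraint is placed on each of a fixed list of short tuples of variables. The number of rounds is unbounded. For every $\epsilon>0$, we show that the optimal expected payoff is:

- approximable in randomized quasi-polynomial time, for every finite family of constraints, to within the semidefinite programming ratio of the ordinary problem, up to an additive $\epsilon$,
- approximable in that time to within $7/8-\epsilon$, but PSPACE-hard to approximate to within $7/8+\epsilon$, when the constraints are clauses of at most three literals whose signs depend on the coins, and
- PSPACE-hard to approximate to within $1/2+\epsilon$ when each constraint is a parity of three variables and one coin.

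The first ratio is optimal if the Unique Games Conjecture holds and NP has no randomized quasi-polynomial algorithms. The algorithm rests on an online factorization of matrices that are only approximately positive semidefinite. The hardness results combine list decoding with an interactive proof that stays sound when the prover picks almost all of the challenges.

## 1. INTRODUCTION

Games against Nature, introduced by Papadimitriou [21], are a basic model of planning under uncertainty. In the constraint satisfaction version, a player sets variables $y_1,\dots,y_n$ in order, and Nature tosses coins between the moves. The player wants to maximize the expected weight of the satisfied constraints. A strategy is an exponentially large object, and computing the optimum is PSPACE-complete.

Condon, Feigenbaum, Lund and Shor [7] proved that stochastic satisfiability remains PSPACE-hard to approximate to within some constant. In their *classical format*, the coins appear in the constraints as additional variables. Drucker [11] and Arnon, Chiesa and Yogev [2] proved analogous results for limited numbers of rounds, and Ko and Lin [18] for min-max problems. These results do not locate the constant at which the hardness ends.

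Mossel and Umans [19] pointed out the lack of matching upper bounds for the problems of Ko and Lin, and exhibited a problem above NP with an exact threshold: approximating the VC dimension of a circuit is $\Sigma_3^p$-hard below factor 2, and is in AM at factor 2. Sharp PSPACE-hardness results have since been obtained for reconfiguration problems (see [15]). For ordinary constraint satisfaction, the thresholds are given by the theorems of Håstad [14] and, under the Unique Games Conjecture, Raghavendra [23]. The optimal ratio for a family $\Gamma$ of constraints is the integrality ratio $\alpha(\Gamma)$ of a semidefinite program.

In this paper we determine the threshold of quasi-polynomial approximability for stochastic constraint satisfaction. Write BPQP for randomized time $2^{\mathrm{polylog}(N)}$, where $N$ is the input length. We show that:

- For every finite Boolean family $\Gamma$, a strategy with expected payoff at least $\alpha(\Gamma)$ times the optimum, minus $\epsilon$, can be played in randomized quasi-polynomial time (Theorem 4.1). Under the Unique Games Conjecture no better ratio is possible unless $\mathrm{NP}\subseteq\mathrm{BPQP}$.
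- For equations $y_ay_by_c=x$, where $x$ is a single coin, it is PSPACE-hard to distinguish value $1-\epsilon$ from value $1/2+\epsilon$ (Theorem 5.1).
- The same hardness fails for parities of three bits in total, unless PSPACE has quasi-polynomial Merlin-Arthur proofs (Theorem 6.1).

Thus unboundedly many rounds of chance do not change the achievable ratio. For clauses of length at most three, with signs chosen by the coins, the complexity jumps from BPQP to PSPACE-hard at exactly $7/8$, and this statement uses no conjecture. The second result says that every language in PSPACE has a public-coin interactive proof that is checked by the parity of four bits of the transcript, with essentially optimal soundness.

To our knowledge, no earlier algorithm attains semidefinite programming ratios when the number of rounds is unbounded. Sampling a tree of scenarios, as in [28], takes time exponential in the number of rounds. We instead penalize dependence on future coins, following Rockafellar and Wets [25], and optimize by matrix multiplicative weights [3]. We evaluate the iterates on demand by nested simulation; related ideas appear in [6, 30].

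The difficulty is that nested simulation can afford only polylogarithmically many iterations. These produce a matrix that is merely close to positive semidefinite, and vectors must be extracted from it one round at a time. Our main new tool does this with a loss of only $O(\log^2 n)$.

Section 2 contains definitions. Section 3 solves the online factorization problem just described, and Section 4 gives the algorithm. We prove PSPACE-hardness in Section 5, and treat parities of three bits in Section 6.

## 2. PRELIMINARIES

Bits take the values $\pm1$. A *family* $\Gamma$ is a finite set of functions of at most $k$ bits, with rational values in $[0,1]$. We treat $\Gamma$ and $\epsilon$ as constants.

**Definition 2.1.** An instance of *stochastic Max-$\Gamma$* consists of:

- variables $y_1,\dots,y_n$, and blocks of fair coins $x=(x_1,\dots,x_n)$, some of which may be empty;
- tuples $S_j$ of distinct variables, with weights $w_j\ge0$ that sum to 1;
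- a circuit that maps $(x,j)$ to a function $P_j^x\in\Gamma$ of $|S_j|$ bits.

In round $t$ the block $x_t$ is revealed, and then the player sets $y_t$. The payoff is $\sum_j w_jP_j^x(y_{S_j})$. The *value* $\mathrm{val}$ is the largest expected payoff of a strategy.

An instance with no coins is an ordinary instance of Max-$\Gamma$. The classical format is also a special case, in which $P_j^x$ is obtained by substituting the coins into constraint $j$. *Stochastic Max-3SAT* is the case where $\Gamma$ consists of the disjunctions of one, two or three literals.

**Definition 2.2.** The *basic relaxation* of an ordinary instance chooses unit vectors $v_0,v_1,\dots,v_n$ and, for each $j$, a distribution $\mu_j$ on assignments $z$ to $S_j$. Setting $z_0=1$, it requires
$$\langle v_a,v_b\rangle=\mathbb E_{\mu_j}z_az_b\qquad\text{for all }a,b\in S_j\cup\{0\},$$
and it maximizes $\sum_jw_j\mathbb E_{\mu_j}P_j$. We let $\alpha(\Gamma)$ be the infimum, over ordinary instances, of the true optimum divided by the relaxed optimum.

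For clauses of length at most three, $\alpha(\Gamma)\ge7/8$ [17, 31]. For parities of at most two bits, $\alpha(\Gamma)\ge\alpha_{GW}=0.8785\ldots$ [13]. Adding constant functions to $\Gamma$ does not decrease $\alpha(\Gamma)$.

We write $\|A\|$, $\|A\|_1$ and $\|A\|_F$ for the operator, trace and Frobenius norms. For symmetric matrices, $\langle A,B\rangle=\operatorname{Tr}AB$, and $A=A^+-A^-$ is the decomposition into positive and negative parts. A *density matrix* is a positive semidefinite matrix of trace 1.

For a set $I$ of coordinates, $Q_I$ is the projection onto them, and $Q_t=Q_{\{1,\dots,t\}}$. We take $n\ge2$ to be a power of two and set $\ell=1+\log_2n$. The dyadic subintervals of $\{1,\dots,n\}$ come in $\ell$ lengths, and every initial segment is a disjoint union of at most $\ell$ of them.

For a random symmetric matrix, let $N_p(X)=(\mathbb E\operatorname{Tr}|X|^p)^{1/p}$. We need the noncommutative Burkholder-Gundy inequality.

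**Lemma 2.1** ([22]; see [16] for the constants). *Let $p\ge2$, and let $d_1,\dots,d_n$ be a martingale difference sequence of symmetric matrices. Then $N_p(\sum_td_t)$ and $N_{p/2}(\sum_td_t^2)^{1/2}$ are within a factor $O(p^2)$ of each other.*

## 3. AN ONLINE FACTORIZATION PROBLEM

A symmetric matrix $\sigma$ is revealed in $n$ steps. In step $t$ we learn the entries $\sigma_{at}$ for $a\le t$, and we must output a vector $v_t$. We want the Gram matrix of the vectors to be close to $\sigma$.

If $\sigma\succeq0$, the Cholesky factorization solves this exactly. Otherwise we have to repair $\sigma$ as we go, and $n$ successive repairs could accumulate a large error. We avoid this by chaining the repairs along dyadic intervals, as in the proof of the Rademacher-Menshov inequality.

**Theorem 3.1.** *There is a polynomial-time online algorithm whose Gram matrix $\tilde\sigma$ satisfies*
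$$\|\tilde\sigma-\rho\|_1\le\gamma+\frac{10\ell^2}{\gamma}\,\|\sigma-\rho\|_1$$
*for every density matrix $\rho$ and every $0<\gamma\le1$.*

**Proof.** Let $\sigma_t=Q_t\sigma Q_t$ and $\nu_t=\operatorname{Tr}\sigma_t^-$. For $A\succeq0$, write $|u|_A=(u^TAu)^{1/2}$.

*Claim 1.* For every interval $I=(s,t]$ we can compute, in step $t$, a matrix $D_I\succeq0$ supported on the first $t$ coordinates such that $\operatorname{Tr}D_I=\nu_t-\nu_s$ and
$$|u|_{\sigma_t^-}\le|u|_{\sigma_s^-}+\sqrt2\,|u|_{D_I}\qquad\text{for all }u.$$

Let $E$ be the projection onto the range of $\sigma_s^-$, and let $E^\perp$ be the complementary projection. That range lies in the first $s$ coordinates, so $E\sigma_tE=E\sigma_sE=-\sigma_s^-$. Equivalently,
$$E\sigma_t^-E=\sigma_s^-+E\sigma_t^+E.\tag{1}$$
Set $D_I=E\sigma_t^+E+E^\perp\sigma_t^-E^\perp$. Taking traces in (1) gives $\operatorname{Tr}D_I=\nu_t-\nu_s$. By the triangle inequality and (1),
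$$|u|_{\sigma_t^-}\le|Eu|_{\sigma_t^-}+|E^\perp u|_{\sigma_t^-}\le|u|_{\sigma_s^-}+|Eu|_{\sigma_t^+}+|E^\perp u|_{\sigma_t^-}.$$
The last two terms sum to at most $\sqrt2\,|u|_{D_I}$. ∎

Define $\Delta_t=2\ell\sum_ID_I$, where the sum is over all dyadic $I\subseteq(0,t]$. Apply Claim 1 along a partition of $(0,t]$ into at most $\ell$ dyadic intervals. By Cauchy-Schwarz we get $\sigma_t^-\preceq\Delta_t$. Also, the traces of the $D_I$ telescope over the intervals of each length. Hence
$$\sigma_t+\Delta_t\succeq0,\qquad\Delta_t\succeq\Delta_{t-1},\qquad\tau:=\operatorname{Tr}\Delta_n=2\ell^2\nu_n.$$

The algorithm maintains working vectors $u_1,\dots,u_t$ with Gram matrix $\sigma_t+\Delta_t$. In step $t$ it first appends new coordinates to $u_1,\dots,u_{t-1}$, so that the appended parts have Gram matrix $Q_{t-1}(\Delta_t-\Delta_{t-1})Q_{t-1}$. These vectors now realize a principal block of the positive semidefinite matrix $\sigma_t+\Delta_t$. Using one more coordinate, we can therefore add a vector $u_t$ so that the whole matrix is realized. We output $v_t=u_t$. Later steps append coordinates to $u_t$, and $v_t$ is zero in those coordinates.

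Let the rows of $U$ be the final working vectors, and let the rows of $V$ be the outputs. The appended parts have total squared length at most $\tau$, so $\|U-V\|_F^2\le\tau$.

Put $\delta=\|\sigma-\rho\|_1$. Since $\rho$ is a density matrix, $\nu_n\le\delta$ and $\|U\|_F^2\le1+\delta+\tau$. Therefore
$$\begin{aligned}\|VV^T-\rho\|_1&\le2\|U\|_F\sqrt\tau+\tau+\|UU^T-\rho\|_1\\&\le\gamma(1+\delta+\tau)+\tau/\gamma+2\tau+\delta\\&\le\gamma+2\delta+4\tau/\gamma .\end{aligned}$$
The theorem follows from $\tau\le2\ell^2\delta$. ∎

We describe all matrix computations over the reals. An approximate diagonalization is an exact diagonalization of a nearby matrix, so it adds only a small error to Claim 1. Adding an inverse-polynomial multiple of the identity to $\sigma$ absorbs this error and keeps the Gram matrices well conditioned. Polynomially many bits of precision then suffice, here and in the next section.

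## 4. APPROXIMATION IN QUASI-POLYNOMIAL TIME

We first need a rounding procedure that works online and does not look at the constraints, since these may depend on future coins. For $P\in\Gamma$ of arity $k'$ and a symmetric matrix $G$ indexed by $0,\dots,k'$, define
$$\varphi_P(G)=\max_\mu\Big\{\mathbb E_\mu P-\lambda\sum_{a,b=0}^{k'}\big|G_{ab}-\mathbb E_\mu z_az_b\big|\Big\}.$$
Here $\mu$ ranges over distributions on $\{\pm1\}^{k'}$, and $z_0=1$. The next lemma combines the rounding of Raghavendra and Steurer [24] with the minimax theorem.

**Lemma 4.1.** *For every $\Gamma$ and $\epsilon>0$ there are a constant $\lambda\ge1$ and a randomized polynomial-time procedure with the following property. It receives vectors $v_0,v_1,\dots$ in order, and immediately answers each $v_t$, $t\ge1$, with a bit $y_t$. For every $P\in\Gamma$ and every tuple $S$ of distinct indices of matching length,*
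$$\mathbb E\,P(y_S)\ge\alpha(\Gamma)\,\varphi_P(G)-\epsilon,$$
*where $G$ is the Gram matrix of $v_0$ and $(v_t)_{t\in S}$.*

**Proof.** Let $\theta=\epsilon/2$, let $r$ be a large constant, and let $\mathcal N$ be a fine finite net of the unit sphere in $\mathbb R^r$. Fix $p_0\in\mathcal N$.

Consider $P\in\Gamma$ applied to elements $(p_1,i_1),\dots,(p_{k'},i_{k'})$ of $\mathcal N\times\{1,\dots,r\}$ with distinct tags $i_a$. Call this a *configuration* if, for some $\mu$, the numbers $e_{ab}=\langle p_a,p_b\rangle-\mathbb E_\mu z_az_b$ satisfy $\sum_{0\le a<b\le k'}|e_{ab}|\le\theta$. Its *worth* is the largest $\mathbb E_\mu P$ over such $\mu$.

A distribution on configurations is an ordinary instance on the variable set $\mathcal N\times\{1,\dots,r\}$. We build a solution of its basic relaxation. Give the variable $(p,i)$ the vector $\sqrt{1-\theta}\,p$ plus $\sqrt\theta$ times a private orthogonal unit vector, and form the vector with index 0 from $p_0$ in the same way. Use the local distributions
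$$\mu'(z)=(1-\theta)\mu(z)+2^{-k'}\Big(\theta+(1-\theta)\sum_{a<b}e_{ab}z_az_b\Big).$$
Then $\mu'\ge(1-\theta)\mu$, and $\mathbb E_{\mu'}z_az_b=(1-\theta)\langle p_a,p_b\rangle$ for $a\ne b$, as required.

It follows that some assignment has payoff at least $\alpha(\Gamma)$ times the average worth, minus $\theta$. By the minimax theorem, a single distribution $\Psi_{p_0}$ on assignments gives *every* configuration expected payoff at least $\alpha(\Gamma)$ times its worth, minus $\theta$. These distributions have constant size and are built into the procedure.

The procedure applies one random Gaussian map into $\mathbb R^r$ to all the vectors, normalizes the images, and moves them to the nearest net points $p_t$. It draws $\psi$ from $\Psi_{p_0}$, gives each $t$ an independent random tag $i_t$, and sets $y_t=\psi(p_t,i_t)$.

If $\varphi_P(G)\le0$ there is nothing to prove. Otherwise the maximizing $\mu$ has total moment error at most $1/\lambda$. Take $\lambda$ and $r$ large and the net fine. Then with probability at least $1-\theta$ the tuple becomes a configuration of worth at least $\mathbb E_\mu P\ge\varphi_P(G)$. The total loss is at most $2\theta$. ∎

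Next we describe dependence on the future. Let $X$ be a random matrix depending on $x$ and possibly on private randomness. Define
$$(\Pi X)_{ab}=\mathbb E\big[X_{ab}\mid x_1,\dots,x_{\max(a,b)}\big].$$
Then $\mathbb E\langle\Pi X,Y\rangle=\mathbb E\langle X,\Pi Y\rangle$. If $y$ is a deterministic strategy, $\Pi$ fixes $yy^T$. The map $\Pi$ does not preserve positive semidefiniteness, which is why Theorem 3.1 is needed. It does nearly preserve boundedness.

**Lemma 4.2.** *If $X$ is symmetric and $\|X\|\le1$ always, then $\mathbb E\|\Pi X\|^2=O(\ell^{10})$.*

**Proof.** Replacing $X$ by $\mathbb E[X\mid x]$, we may assume it depends only on $x$. Let $d_t=\mathbb E[X\mid x_{\le t}]-\mathbb E[X\mid x_{<t}]$. Comparing entries shows that
$$X-\Pi X=\sum_td_t',\qquad d_t'=Q_{t-1}d_tQ_{t-1}.$$
The $d_t'$ are again martingale differences. Partition $(0,t-1]$ into dyadic intervals and apply Cauchy-Schwarz to get
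$$(d_t')^2\preceq Q_{t-1}d_t^2Q_{t-1}\preceq\ell\sum_{I\text{ dyadic}}Q_Id_t^2Q_I .$$
Now sum over $t$. The intervals of one length contribute a block diagonal part of $\sum_td_t^2$, and taking a block diagonal part does not increase a Schatten norm. Thus $N_{p/2}(\sum(d_t')^2)\le\ell^2N_{p/2}(\sum d_t^2)$.

Two applications of Lemma 2.1 give
$$N_p(X-\Pi X)=O(p^4\ell)\,N_p(X-\mathbb EX)=O(p^4\ell\,n^{1/p}).$$
Take $p=\ell$, and use $(\mathbb E\|Y\|^2)^{1/2}\le N_p(Y)$. ∎

We can now prove the main theorem.

**Theorem 4.1.** *For every family $\Gamma$ and every $\epsilon>0$, there is a randomized algorithm that plays any instance of stochastic Max-$\Gamma$ in time $N^{O(\log^{15}N)}$, with expected payoff at least $\alpha(\Gamma)\,\mathrm{val}-\epsilon$.*

**Proof.** Add a new first variable $y_1=1$, which plays the role of $z_0$, and pad $n$ to a power of two. Let $\bar S_j$ be $S_j$ preceded by the index 1. Let $W$ be the diagonal matrix of trace 1 with $W_{aa}$ proportional to $1/n+\sum_{j:a\in\bar S_j}w_j$. The normalizing constant is at most $k+2$. For symmetric $\rho$, define
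$$\Phi_x(\rho)=\sum_jw_j\,\varphi_{P_j^x}\big((W^{-1/2}\rho W^{-1/2})_{\bar S_j\times\bar S_j}\big).$$
This function is concave, and a supergradient can be found by linear programming.

Let $w_{ab}$ be the total weight of the $\bar S_j$ containing both $a$ and $b$. Then $\sum_bw_{ab}\le(k+1)(k+2)W_{aa}$. By the Schur test, every matrix with entries $\pm w_{ab}/\sqrt{W_{aa}W_{bb}}$ has norm at most $(k+1)(k+2)$. Hence $\Phi_x$ is $B$-Lipschitz in the trace norm, where $B=\lambda(k+1)(k+2)$, and its supergradients have operator norm at most $B$.

An optimal deterministic strategy $y$ gives the density matrix $\rho^*=W^{1/2}yy^TW^{1/2}$. It satisfies
$$\Pi\rho^*=\rho^*,\qquad\mathbb E\,\Phi_x(\rho^*)\ge\mathrm{val}.$$

We estimate $\Pi$ by simulation. Suppose a randomized procedure produces, on input $x$, a symmetric matrix $X$ with entries in $[-1,1]$. For each $t$, run it afresh on $q$ independent random continuations of $x_{\le t}$, and average the entries with $\max(a,b)=t$. Call the resulting matrix $\widehat\Pi X$. Given $x$, it is independent of all other runs and has mean $\Pi X$, and
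$$\mathbb E\|\widehat\Pi X-\Pi X\|_F^2\le n^2/q.\tag{2}$$
Its entries with $\max(a,b)=t$ can be computed in round $t$.

Set $K=10B^2\ell^2/\epsilon$. We choose $\eta$, $T$ and $q$ below.

**Procedure on a complete coin sequence $x$.** For $i=1,\dots,T$:

- Let $\rho_i$ be $\exp(\eta\sum_{i'<i}H_{i'})$, scaled to have trace 1.
- Let $Z_i=\operatorname{sign}(\rho_i-\widehat\Pi\rho_i)$, where the sign is applied to the eigenvalues.
- Let $H_i=\nabla_i-K(Z_i-\widehat\Pi Z_i)$, where $\nabla_i$ is a supergradient of $\Phi_x$ at $\rho_i$.

Each estimate reruns the procedure only up to the point where $\rho_i$ or $Z_i$ is produced. So the recursion is well founded, and it takes time $(nq)^{O(T)}\mathrm{poly}(N)$. Write $\delta_i=\|\rho_i-\widehat\Pi\rho_i\|_1$.

*Claim 1.* With $T=O(\ell^{15})$, $q=\mathrm{poly}(n)$, and $i$ uniform in $\{1,\dots,T\}$, we have $\mathbb E[\Phi_x(\rho_i)-K\delta_i]\ge\mathrm{val}-\epsilon$.

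By the Golden-Thompson inequality and Hoeffding's lemma, step $i$ increases $\ln\operatorname{Tr}\exp(\eta\sum H_{i'})$ by at most $\eta\langle H_i,\rho_i\rangle+\eta^2\|H_i\|^2/2$. This quantity starts at $\ln n$ and ends at no less than $\eta\sum_i\langle H_i,\rho^*\rangle$. So every run satisfies the usual regret bound
$$\sum_i\langle H_i,\rho^*-\rho_i\rangle\le\frac{\ln n}{\eta}+\frac\eta2\sum_i\|H_i\|^2.\tag{3}$$

We bound the expectation of each term on the left. Concavity gives
$$\mathbb E\langle\nabla_i,\rho^*-\rho_i\rangle\ge\mathrm{val}-\mathbb E\,\Phi_x(\rho_i).$$
By conditional independence, we may replace $\widehat\Pi Z_i$ by $\Pi Z_i$ in the remaining terms. Since $\Pi\rho^*=\rho^*$, we have $\mathbb E\langle Z_i-\Pi Z_i,\rho^*\rangle=0$. By (2),
$$\mathbb E\langle Z_i-\Pi Z_i,\rho_i\rangle=\mathbb E\langle Z_i,\rho_i-\Pi\rho_i\rangle\ge\mathbb E\,\delta_i-\sqrt{n^3/q}.$$

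On the right of (3), Lemma 4.2 and (2) give $\mathbb E\|H_i\|^2=O(\ell^{14})$ when $q\ge n^2$. Dividing by $T$, we obtain
$$\mathrm{val}-\mathbb E[\Phi_x(\rho_i)-K\delta_i]\le K\sqrt{n^3/q}+\frac{\ln n}{\eta T}+O(\eta\ell^{14}).$$
The right side is at most $\epsilon$ for suitable $\eta=\Theta(\ell^{-14})$, $T=O(\ell^{15})$ and $q=\mathrm{poly}(n)$. ∎

The player picks $i$ at random and computes $\sigma=\widehat\Pi\rho_i$ one row per round. She feeds these rows to Theorem 3.1, divides the $t$-th output vector by $\sqrt{W_{tt}}$, and rounds by Lemma 4.1. She never needs $\rho_i$ on the true coin sequence; that matrix appears only in the analysis.

With $\gamma=\epsilon/B$, Theorem 3.1 and the Lipschitz bound give
$$\Phi_x(\tilde\sigma)\ge\Phi_x(\rho_i)-\epsilon-K\delta_i.$$
Neither the coins nor the vectors depend on the randomness used for rounding, so Lemma 4.1 applies to every constraint $P^x_j$. By Claim 1, the expected payoff is at least $\alpha(\Gamma)\mathrm{val}-3\epsilon$. Rescaling $\epsilon$ finishes the proof. ∎

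Playing $O(\epsilon^{-2})$ simulated games estimates the payoff of this strategy, and so approximates the value. When $\mathrm{val}$ is bounded below by a constant, the additive error can be absorbed into the ratio. Random play shows that $\mathrm{val}\ge1/2$ in the following cases.

**Corollary 4.1.** *Stochastic Max-3SAT, and also 3SAT in the classical format, can be approximated to within $7/8-\epsilon$ in BPQP. Max-Cut in the classical format can be approximated to within $\alpha_{GW}-\epsilon$ in BPQP.*

Instances without coins show that these ratios are optimal unless $\mathrm{NP}\subseteq\mathrm{BPQP}$. For 3SAT this follows from [14]. For general $\Gamma$ it follows from [23] under the Unique Games Conjecture, and a recent preprint [20] removes the conjecture for Max-Cut.

## 5. PSPACE-HARDNESS

Our reduction encodes an interactive proof with Håstad's test. A player whose payoff is only slightly above $1/2$ may be respecting Nature's coins in only a small fraction of the rounds. Even in those rounds, he may be using challenges that are only weakly correlated with the coins. We therefore need a protocol that survives the loss of almost every round, and in which the challenges that help the prover are extremely few. Very small sets of bad challenges, and list decoding, play similar roles in the reductions of Mossel and Umans [19].

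In each round the prover sends a message, and then receives a challenge. An *$s$-transcript* $\tau$ consists of the first $s$ messages and the challenges $r_1(\tau),\dots,r_{s-1}(\tau)$ between them. We write $\tau|_t$ for the $t$-transcript with which it begins. We call $\tau$ *live* if the verifier has not yet rejected.

**Lemma 5.1.** *For a quantified Boolean formula $\phi$ we can compute $d,D\le\mathrm{poly}(|\phi|)$ with the following property. For every $R$ there is an $R$-round protocol, with challenges in $\{\pm1\}^R$ and a verifier running in time $\mathrm{poly}(|\phi|,R)$, such that:*

- *If $\phi$ is true, the prover can keep every transcript live.*
- *If $\phi$ is false, each live transcript $\tau$ has a set $\mathrm{Bad}(\tau)$ of at most $2RD$ challenges. In every live $s$-transcript $\tau$, we have $r_t(\tau)\in\mathrm{Bad}(\tau|_t)$ for all but at most $d$ values of $t<s$.*

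**Proof.** The arithmetization of Shamir and Shen [26, 27] (see also [29]) gives polynomials $p_0,\dots,p_d$ over $\mathbb F_2$, of total degree at most $D$, such that $p_0(0)=1$ exactly when $\phi$ is true. Over $\mathbb F_{2^R}$, the polynomial $p_d$ can be evaluated efficiently. For $i<d$, the value $p_i(z)$ can be computed efficiently from $z$ and the values of $p_{i+1}$ at two points determined by $i$ and $z$.

The verifier keeps a set of claims "$p_i(z)=a$", where $i$ is the *level* of the claim. Initially the only claim is "$p_0(0)=1$", and claims are never discarded.

In each round, for every level $i<d$ that has claims, the verifier interpolates a curve $C_i$ of degree less than $2R$ through the points needed by those claims. The prover sends polynomials $q_i$ of degree at most $2RD$, supposedly equal to $p_{i+1}\circ C_i$. The verifier checks all level-$i$ claims using the values of $q_i$. On challenge $r$, it adds the claims "$p_{i+1}(C_i(r))=q_i(r)$", checking a claim at level $d$ directly. Each level gains at most one claim per round, so the degree bound on the curves holds.

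If $\phi$ is true, the honest prover always passes. If $\phi$ is false, a live transcript has a deepest level $i<d$ containing a false claim, and then $q_i\ne p_{i+1}\circ C_i$. Let $\mathrm{Bad}(\tau)$ be the set of points where these two polynomials agree. Any other challenge creates a false claim at a deeper level, and this can happen at most $d$ times. ∎

We use two known results. The first is the existence of PCPs of proximity.

**Lemma 5.2** ([5, 8]). *There is a constant $c_0>0$ for which the following holds. From a nondeterministic circuit accepting a set $\mathcal Z$ of strings, we can compute in polynomial time a 3CNF formula $\psi(z,\pi)$. If $z\in\mathcal Z$, some $\pi$ satisfies $\psi$. If $(z,\pi)$ violates at most a fraction $\zeta<c_0$ of the clauses, then $z$ is within relative distance $\zeta/c_0$ of $\mathcal Z$.*

The nondeterministic version follows from the deterministic one by repeating $z$ until it is at least as long as the witness.

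The second result is the subsampling theorem for dense constraint satisfaction. The weighted form below is obtained by cloning each element in proportion to its probability.

**Lemma 5.3** ([1, 4]). *Let $Y_1,\dots,Y_h$ be independent samples from a distribution on a finite set $\mathcal Y$, and let $\Lambda:(\mathcal Y\times\Sigma)^m\to[0,1]$. Suppose that $\mathbb E\Lambda\le\theta$ whenever its arguments are independent, identically distributed pairs with first component distributed as $Y_1$. If $h\ge h_0(m,|\Sigma|,\xi)$, then with probability at least $1-\xi$ the following holds: under every labeling of the $h$ samples by $\Sigma$, the average of $\Lambda$ over $m$-tuples of samples is at most $\theta+\xi$.*

From it we derive a list-decoding lemma for direct products, in the spirit of [9, 12]. A *cell* is a random object with $\kappa$ *slots*, each of which names a position in a finite set $\mathcal U$. A *row* consists of $h$ independent, identically distributed cells. A *labeling* gives a bit to every slot of the row; in particular, each string in $\{\pm1\}^{\mathcal U}$ induces a labeling. Two labelings are *$\zeta$-close* if they differ on at most a $\zeta$ fraction of the slots.

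Let $J$ be a tuple of $m$ independent uniform slots of the row. Write $P(J)$ for their positions, and $a(J)$ for their bits under a labeling $a$. Suppose each $P\in\mathcal U^m$ has a set $F(P)\subseteq\{\pm1\}^m$ of size at most $M$. We call $a$ *supported* if $\Pr_J[a(J)\in F(P(J))]\ge\theta$.

**Lemma 5.4.** *Fix $M,\theta,\zeta,\kappa,\gamma>0$. Let $m$ be sufficiently large, and then let $h$ be sufficiently large. For every cell distribution and every $F$ there is a list of at most $4M/\theta$ strings such that, with probability at least $1-\gamma$ over the row, every supported labeling is $\zeta$-close to a string on the list.*

**Proof.** Let $\nu$ be the distribution of the position named by a random slot of a random cell. Start with $F'=F$. Its *mass* $\mathbb E_{P\sim\nu^m}|F'(P)|$ is at most $M$.

Suppose some randomized rule, labeling each position of $P\sim\nu^m$ independently, lands in $F'(P)$ with probability at least $\theta/2$. Let $w$ be the string of its most likely bits. Add $w$ to the list, and delete from each $F'(P)$ the tuples within Hamming distance $\zeta m/2$ of $w(P)$.

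Each remaining tuple has probability at most $2^{-\zeta m/2}$ under the rule. If $M2^{-\zeta m/2}\le\theta/4$, the deleted tuples have probability at least $\theta/4$, and hence mass at least $\theta/4$. So after at most $4M/\theta$ steps no such rule exists.

Now apply Lemma 5.3 with $\Sigma=\{\pm1\}^\kappa$. Let $\Lambda$ be the probability of landing in $F'$ when one random slot is taken from each of $m$ labeled cells. With probability at least $1-\gamma$, every labeling $a$ of the row has $\Pr_J[a(J)\in F'(P(J))]\le3\theta/4$.

A supported labeling must then hit a deleted tuple with probability at least $\theta/4$. If it is not $\zeta$-close to any listed string, Hoeffding's inequality bounds that probability by $(4M/\theta)e^{-\zeta^2m/2}$. This is less than $\theta/4$ for large $m$. ∎

**Theorem 5.1.** *For every $\epsilon>0$ the following is PSPACE-hard. Given an instance whose constraints are equations $y_ay_by_c=x$, each involving three distinct variables and one coin, distinguish the case that some strategy has payoff at least $1-\epsilon$ on every coin sequence from the case that $\mathrm{val}\le1/2+\epsilon$.*

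**Proof.** The player will commit to an encoding of the transcript before each challenge. At the end he answers questions that involve many rounds at once, as in a multilayered PCP [10]. Any noticeable advantage forces a final answer to agree with two different rounds, and we show that this is unlikely.

*Parameters.* Let $\epsilon<1/2$ be rational. Choose $K$ with $(1-2\epsilon)^K\le\epsilon$, and set
$$M=K/\epsilon^2,\qquad\theta=\epsilon/(4K),\qquad L=\lceil4M/\theta\rceil,\qquad\gamma=\epsilon^2/26.$$
Then choose the following, in order:

- $c$ with $2L^2(3/4)^c\le\gamma$ and $2^{L+1}e^{-\epsilon^2c/8}\le\gamma$, and $\kappa=2c+3$;
- $\zeta>0$ with $K\kappa\zeta\le\gamma$ and $2L\kappa^2\zeta/c_0\le\gamma$;
- $m$ as in Lemma 5.4, with $K^2(1-\zeta)^m\le\epsilon/2$;
- $h\ge1/\gamma$ as in Lemma 5.4, with $Le^{-2(\kappa\zeta)^2h}\le\gamma$.

All of these are constants. Given $\phi$, apply Lemma 5.1 with $R$ a constant multiple of $d+D$, large enough that
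$$(Ld+L^2)/R\le\gamma,\qquad2(2RDL+1)^Le^{-\epsilon^2R/8}\le\gamma.$$
Nature's coins will be the challenges $r_1,\dots,r_R\in\{\pm1\}^R$.

*Encoding a round.* Fix a polynomial-time binary code of relative distance at least $1/4$ for transcripts. For a $c$-tuple $\omega$ of coordinates, the *fingerprint* $\mathrm{fp}_\omega(\tau)$ consists of those coordinates of the encoding of $\tau$.

The *table* of an $s$-transcript $\tau$ has an entry for each $(t,X,\omega)$, where $1\le t\le R$ and $X\in\{1,\dots,R\}^c$. The entry is the $2c$-bit string
$$\big(\mathrm{fp}_\omega(\tau|_{\min(s,t)}),\ r_t(\tau)|_X\big).$$
Its second half, the *coin part*, is taken to be all ones if $t\ge s$.

Let $\psi_s$ be the formula from Lemma 5.2 for the set of tables of live $s$-transcripts. The *positions* of round $s$ are the variables of $\psi_s$.

*Questions.* A question $u$ consists of the following independent uniform choices:

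- a pair $(s_j,X_j)$ for each $j=0,\dots,h$;
- a tuple $\omega_{ij}=\omega_{ji}$ for each $i\ne j$;
- a clause of $\psi_{s_j}$ for each ordered pair $(j,i)$ with $i\ne j$.

Cell $(j,i)$ has $\kappa$ slots. They name the $2c$ positions of entry $(s_i,X_i,\omega_{ij})$ in round $s_j$, and the three variables of the chosen clause. Given $s_j$, the cells $(j,i)$ for $i\ne j$ are independent and identically distributed. They form *row $j$*.

An *answer* $a$ to $u$ labels all the slots, and also specifies strings $\hat r_j(a)\in\{\pm1\}^c$. It must meet three conditions:

- every chosen clause is satisfied by its slots;
- cells $(j,i)$ and $(i,j)$ carry the same fingerprint;
- if $s_i<s_j$, the coin part of cell $(j,i)$ equals $\hat r_i(a)$.

Let $\mathcal A_u$ be the set of answers. Its size is bounded by a constant, and is at least $2^{c(h+1)}$.

*The instance.* There is a variable $A_{s,P}(f)$ for each $m$-tuple $P$ of positions of round $s$ and each $f:\{\pm1\}^m\to\{\pm1\}$. It is set after $r_{s-1}$ and before $r_s$. There is also a variable $B_u(g)$ for each $u$ and each $g:\mathcal A_u\to\{\pm1\}$. It is set after all the coins.

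The weight of an equation is its probability in the following variant of Håstad's test [14].

- Choose $u$, an index $j$, a tuple $J$ of $m$ slots of row $j$, and $l\in\{1,\dots,c\}$.
- Choose $f$ and $g$ uniformly. Let $g'(a)=g(a)\,f(a(J))\,\hat r_j(a)_l$, and then flip each value of $g'$ independently with probability $\epsilon$.
- Require $A_{s_j,P(J)}(f)\,B_u(g)\,B_u(g')$ to equal the coin $(r_{s_j}|_{X_j})_l$.

There are polynomially many equations. Those with $g=g'$ have total weight at most $(1-\epsilon)^{|\mathcal A_u|}\le\epsilon$. We keep them during the analysis and delete them afterwards.

*Claim 1.* If $\phi$ is true, some strategy has payoff $1-\epsilon$ on every coin sequence.

Follow the honest prover. In round $s$, let $w_s$ be the table of the current transcript together with a proof satisfying $\psi_s$, and set $A_{s,P}(f)=f(w_s(P))$. The strings $w_s$ and the true coins give an answer $a_u$ to each question. Set $B_u(g)=g(a_u)$. The test fails only when $g'(a_u)$ is flipped. ∎

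From now on assume that $\phi$ is false, and fix a deterministic strategy. Given the coins and $u$, draw $\beta\subseteq\mathcal A_u$ with probability $\hat B_u(\beta)^2$. Let $\beta(J)$ be the set of tuples that occur an odd number of times among the $a(J)$, $a\in\beta$. Let $\mathrm{cor}_j$ be the correlation (normalized inner product) of $r_{s_j}|_{X_j}$ with the coordinatewise product $\prod_{a\in\beta}\hat r_j(a)$.

Fourier expansion shows that twice the expected payoff, minus 1, equals
$$\mathbb E\Big[(1-2\epsilon)^{|\beta|}\;\hat A_{s_j,P(J)}(\beta(J))\;\mathrm{cor}_j\Big].\tag{4}$$
Call $j$ *good* if
$$|\beta|\le K,\qquad|\mathrm{cor}_j|\ge\epsilon,\qquad\Pr_J\big[|\hat A_{s_j,P(J)}(\beta(J))|\ge\epsilon\big]\ge\epsilon.$$
Then (4) is at most $2\epsilon+\Pr[j\text{ is good}]$.

Let $F_s(P)$ be the union of all sets $S$ with $|S|\le K$ and $|\hat A_{s,P}(S)|\ge\epsilon$. By Parseval's identity, $|F_s(P)|\le M$. So Lemma 5.4 gives a list $\mathcal W_s$ of at most $L$ strings.

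Call $w\in\mathcal W_s$ *decodable* if it violates at most a $2\kappa\zeta$ fraction of the clauses of $\psi_s$. By Lemma 5.2, there is then a live $s$-transcript $\tau_w$ whose table agrees with $w$ on all but a $2\kappa^2\zeta/c_0$ fraction of the entries. Let $\mathcal T_s$ be the set of these transcripts. We make all choices canonically, so **$\mathcal T_s$ is determined before $r_s$ is tossed**.

Let $i$ and $j$ be independent uniform indices. Say that cell $(j,i)$ is *explained* by $T\subseteq\mathcal T_{s_j}$ if the following two multisets agree modulo 2:

- the entries given in that cell by the answers in $\beta$;
- the entries at $(s_i,X_i,\omega_{ij})$ in the tables of the transcripts in $T$.

*Claim 2.* The probability that $i\ne j$, $j$ is good, and no set explains cell $(j,i)$ is at most $4\gamma$.

Except with probability $\gamma$, row $j$ satisfies the conclusion of Lemma 5.4. By Hoeffding's inequality, except with probability $\gamma$, every string in $\mathcal W_{s_j}$ that is not decodable violates more than a $\kappa\zeta$ fraction of the clauses in the row. Assume both, and let $j$ be good.

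For a random $J$, the probability that some unsupported $a\in\beta$ has $a(J)\in F_{s_j}(P(J))$ is at most $K\theta=\epsilon/4$. The probability that two answers in $\beta$ agree on $J$ without being $\zeta$-close on row $j$ is at most $\epsilon/2$. So some $J$ avoids both events and has $\beta(J)\subseteq F_{s_j}(P(J))$.

Pair up answers that agree on this $J$, as far as possible. Paired answers are $\zeta$-close on the row. Each unpaired answer $a$ has $a(J)\in\beta(J)$, so it is supported, and it is $\zeta$-close to some $w\in\mathcal W_{s_j}$. Since $a$ satisfies all its clauses, $w$ violates at most a $\kappa\zeta$ fraction of them. Hence $w$ is decodable.

Now use the randomness of $i$. Except with probability $K\kappa\zeta\le\gamma$, paired answers agree on cell $(j,i)$, and each unpaired answer agrees there with its string $w$. Except with probability $2L\kappa^2\zeta/c_0\le\gamma$, the uniformly random entry $(s_i,X_i,\omega_{ij})$ is one on which every decodable $w$ agrees with $\tau_w$. The transcripts of the unpaired answers, taken modulo 2, then explain the cell. ∎

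*Claim 3.* The probability that $i$ and $j$ are both good and $s_i<s_j$ is at most $12\gamma$.

Write $s=s_i$. Each of the following events occurs together with $s<s_j$ with probability at most $\gamma$.

(a) Some $\tau\in\mathcal T_{s_j}$ has $r_s(\tau)\notin\mathrm{Bad}(\tau|_s)$, or two members of $\mathcal T_{s_j}$ have the same prefix $\tau|_s$ but different challenges $r_s(\tau)$. Given the coins and $s_j$, this happens for at most $Ld+L^2$ values of $s$.

(b) The fingerprint $\mathrm{fp}_{\omega_{ij}}$ is not injective on $\mathcal T_s\cup\{\tau|_s:\tau\in\mathcal T_{s_j}\}$. This set has size at most $2L$ and is independent of $\omega_{ij}$.

(c) The true challenge $r_s$ has absolute correlation at least $\epsilon/2$ with a product of at most $L$ strings from $\bigcup_{\tau\in\mathcal T_s}\mathrm{Bad}(\tau)$. There are at most $(2RDL+1)^L$ such products, including the empty one, and they are fixed before $r_s$ is tossed. So Hoeffding's inequality applies.

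(d) For some $T\subseteq\mathcal T_{s_j}$, the correlation of $r_s$ with $\prod_{\tau\in T}r_s(\tau)$ changes by at least $\epsilon/2$ when both are restricted to $X_i$. Here we apply Hoeffding's inequality to $X_i$, for each of at most $2^L$ sets.

Suppose none of these occurs, and that cells $(j,i)$ and $(i,j)$ are explained by $T\subseteq\mathcal T_{s_j}$ and $T'\subseteq\mathcal T_s$. Every answer carries the same fingerprint in the two cells. Since (b) fails, the prefixes $\tau|_s$ that occur an odd number of times for $\tau\in T$ are exactly the members of $T'$.

Since (a) fails, $\prod_{\tau\in T}r_s(\tau)$ is therefore a product of one bad challenge for each member of $T'$. By the third condition on answers, its restriction to $X_i$ is $\prod_{a\in\beta}\hat r_i(a)$. Since (c) and (d) fail, $|\mathrm{cor}_i|<\epsilon$, so $i$ is not good. Two applications of Claim 2 account for the remaining $8\gamma$. ∎

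By Cauchy-Schwarz and symmetry,
$$\Pr[j\text{ is good}]^2\le\Pr[i,j\text{ are both good}]\le24\gamma+\frac1{h+1}+\frac1R\le\epsilon^2.$$
Thus (4) is at most $3\epsilon$. Deleting the equations with $g=g'$ and renormalizing changes all payoffs by $O(\epsilon)$. Rescaling $\epsilon$ proves the theorem. ∎

Each equation can be replaced by four clauses of length three, whose signs depend on its coin. All four hold if the equation holds, and exactly three hold otherwise. If the coin is treated as a variable, we get eight clauses of length four in the same way.

**Corollary 5.1.** *Stochastic Max-3SAT is PSPACE-hard to approximate to within $7/8+\epsilon$. In the classical format, satisfiability with exactly four distinct variables per clause is PSPACE-hard to approximate to within $15/16+\epsilon$.*

The first bound matches Corollary 4.1, and the second matches random play.

## 6. PARITIES OF THREE BITS

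The test above reads one more bit than Håstad's test for NP, namely the coin. Our algorithm shows that the fourth bit is needed.

**Theorem 6.1.** *Consider parity constraints in the classical format, each on at most three distinct bits, coins included. The problem of distinguishing $\mathrm{val}\ge0.99$ from $\mathrm{val}\le0.6$ has a quasi-polynomial time Merlin-Arthur protocol.*

**Proof.** Let $w$ be the weight of the constraints that contain no coin, and suppose $\mathrm{val}\ge0.99$.

If $w\ge0.3$, Merlin sends a fixed assignment that satisfies weight at least $w-0.01$ among those constraints. Such an assignment exists by averaging. It satisfies every other constraint with probability $1/2$, so its expected payoff is at least $0.64$.

If $w<0.3$, the constraints containing a coin have optimal expected payoff at least $0.69$, and each involves at most two of the player's variables. Arthur applies Theorem 4.1 to them. For small $\epsilon$ he obtains a strategy with expected payoff at least $0.878\cdot0.69-\epsilon>0.605$.

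In either case Arthur simulates the strategy, and accepts if its estimated payoff exceeds $0.602$. If $\mathrm{val}\le0.6$, he rejects with high probability. ∎

We close by noting two limits of these results. Theorem 4.1 takes quasi-polynomial time, and we do not know whether polynomial time suffices. Also, for a general family, including Max-Cut, the lower bound at $\alpha(\Gamma)$ is inherited from the ordinary problem. We do not know whether PSPACE-hardness begins at the same ratio, as it does for stochastic Max-3SAT.

## REFERENCES

1. N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.* 67, 2003.
2. G. Arnon, A. Chiesa and E. Yogev. Hardness of approximation for stochastic problems via interactive oracle proofs. *CCC*, 2022.
3. S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
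4. B. Barak, M. Hardt, T. Holenstein and D. Steurer. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011.
5. E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.* 36, 2006.
6. Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
7. A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26, 1997.
8. I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.
9. I. Dinur and E. Goldenberg. Locally testing direct products in the low error range. *FOCS*, 2008.
10. I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34, 2005.
11. A. Drucker. A PCP characterization of AM. *ICALP*, 2011.
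12. U. Feige and J. Kilian. Two-prover protocols: low error at affordable rates. *SIAM J. Comput.* 30, 2000.
13. M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.
14. J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.
15. S. Hirahara and N. Ohsaka. Optimal PSPACE-hardness of approximating $q$-CSP reconfiguration. arXiv:2607.28099, 2026.
16. M. Junge and Q. Xu. On the best constants in some non-commutative martingale inequalities. *Bull. London Math. Soc.* 37, 2005.
17. H. Karloff and U. Zwick. A 7/8-approximation algorithm for MAX 3SAT? *FOCS*, 1997.
18. K.-I Ko and C.-L. Lin. On the complexity of min-max optimization problems and their approximation. In *Minimax and Applications*, Kluwer, 1995.
19. E. Mossel and C. Umans. On the complexity of approximating the VC dimension. *J. Comput. System Sci.* 65, 2002.
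20. OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, 2026.
21. C. Papadimitriou. Games against nature. *J. Comput. System Sci.* 31, 1985.
22. G. Pisier and Q. Xu. Non-commutative martingale inequalities. *Comm. Math. Phys.* 189, 1997.
23. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
24. P. Raghavendra and D. Steurer. How to round any CSP. *FOCS*, 2009.
25. R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.* 16, 1991.
26. A. Shamir. IP = PSPACE. *J. ACM* 39, 1992.
27. A. Shen. IP = PSPACE: simplified proof. *J. ACM* 39, 1992.
28. C. Swamy and D. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.* 41, 2012.
29. L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Comput. Complexity* 16, 2007.
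30. J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.
31. U. Zwick. Computer assisted proof of optimal approximability results. *SODA*, 2002.
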